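# A Short Proof of Strong Convergence for Nonexpansive Mappings and Monotone Lipschitz-Type Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of P.N. Anh's strong convergence theorem for an extragradient-viscosity method in a real Hilbert space. The method finds a fixed point of a nonexpansive mapping that also solves a monotone, Lipschitz-type continuous Ky Fan inequality, provided such a point exists. One estimate shows that every sufficiently late iteration either contracts the error or leaves it below a prescribed level. The proof needs no preliminary bound on the iterates, no asymptotic regularity, and no auxiliary lemma on real sequences. It covers bifunctions that are convex and lower semicontinuous in the second argument, under parameter conditions weaker than the original ones.

**Keywords** Ky Fan inequality · Nonexpansive mapping · Extragradient method · Viscosity approximation · Strong convergence

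## 1 Introduction

The Ky Fan inequality [1], also called the equilibrium problem, gives a common formulation of optimization problems, variational inequalities, and Nash equilibrium problems; see [2]. Korpelevich's extragradient method [3] was adapted to it by Quoc, Muu, and Nguyen [4], among others. Anh [5] combined this method with viscosity approximation in order to find a solution that is also a fixed point of a nonexpansive mapping. His main result [5, Theorem 3.1] asserts that the iterates converge strongly.

Our subject is the proof of that theorem. The argument in [5] bounds the iterates, compares consecutive subproblems, and applies Suzuki's lemma [6] to obtain asymptotic regularity. It then uses the demiclosedness principle and Xu's lemma on real sequences [7]. The lemmas of Maingé [8] and of Saejung and Yotkaew [9] offer a way around the comparison of consecutive subproblems, and general theorems for quasinonexpansive mappings are given by Aoyama and Kohsaka [10] and Aoyama [11]. The shortest argument of this kind known to us is that of Sulaver [12], written for a resolvent method. It consists of an induction for boundedness, a recursion for the error, a lemma on real sequences, and an identification of weak limits by demiclosedness and Minty's segment argument.

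We shorten this route in two ways. First, we measure the points being averaged against the *new* iterate. At any index where the error fails to contract, the resulting inequality gives at once a bound on the iterate, a bound on all residuals, and the estimate that selects the limit. Second, we describe the common solution set by one family of convex inequalities, using the extragradient estimate itself. This description shows both that the set is closed and convex and that it contains the relevant weak limits. Only textbook facts about Hilbert spaces are used without proof.

Section 2 describes the iteration and proves two elementary lemmas. Section 3 proves the theorem and compares the proof with earlier ones. Section 4 treats variational inequalities.

## 2 Preliminaries

Throughout, $C$ is a nonempty, closed, and convex subset of a real Hilbert space $\mathcal H$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The solution set of the Ky Fan inequality for $f:C\times C\to\mathbb R$ is
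$$\mathrm{Sol}(f,C)=\{p\in C: f(p,v)\ge 0\ \ \forall v\in C\}.$$
We assume the following for all $x,y,z\in C$:

- **(A1)** $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous on $C$.
- **(A2)** $f$ is *monotone*: $f(x,y)+f(y,x)\le 0$.
- **(A3)** $f$ is *Lipschitz-type continuous* with constants $c_1,c_2>0$:
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$

Put $L=\max\{2c_1,2c_2\}$. Let $S:C\to C$ be *nonexpansive* and let $g:C\to C$ be *contractive* with constant $\delta\in\,]0,1[$, that is,
$$\|S(x)-S(y)\|\le\|x-y\|,\qquad \|g(x)-g(y)\|\le\delta\|x-y\|,\qquad\forall x,y\in C.$$
We write $\mathrm{Fix}(S)$ for the fixed point set of $S$ and put
$$\Omega=\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C).$$

Besides Banach's contraction principle, we use three standard facts; see [13].

- Bounded sequences in $C$ have subsequences converging weakly to points of $C$, and convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.
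- If $h:C\to\mathbb R$ is convex and lower semicontinuous and $x\in\mathcal H$, then $h+\|\cdot-x\|^2$ has exactly one minimizer on $C$.
- The projection onto a nonempty closed convex set $D$ is nonexpansive, and $p=\mathrm{Proj}_D(x)$ iff $p\in D$ and $\langle x-p,v-p\rangle\le0$ for all $v\in D$.

The viscosity method of Moudafi [14] and Xu [7] approximates a point of $\mathrm{Fix}(S)$ by
$$x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)S(x^k).$$
To reach a point of $\Omega$, Takahashi and Takahashi [15] replaced $S(x^k)$ by $S(u^k)$, where $u^k$ solves a regularized Ky Fan inequality. The scheme in [12] has the same form. Anh [5] uses two strongly convex programs instead. Starting from $x^0\in C$, his method computes
$$
\begin{cases}
y^k=\operatorname{argmin}\{\lambda_kf(x^k,v)+\frac12\|v-x^k\|^2: v\in C\},\\[2pt]
t^k=\operatorname{argmin}\{\lambda_kf(y^k,v)+\frac12\|v-x^k\|^2: v\in C\},
\end{cases}\tag{1}
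$$
and then the convex combination
$$x^{k+1}=\alpha_kg(x^k)+\beta_kx^k+\gamma_k\big(\mu S(x^k)+(1-\mu)t^k\big).\tag{2}$$

The first lemma is the usual extragradient estimate; compare [4] and [5, Lemma 2.1]. As in Nemirovski's analysis [16], the test point is not required to be a solution.

**Lemma 2.1** *Assume* (A1) *and* (A3). *Let $x\in C$ and $\lambda>0$, and let $y,t$ be the points given by* (1) *for $x^k=x$ and $\lambda_k=\lambda$. Then, for all $v\in C$,*
$$\|t-v\|^2+(1-\lambda L)\big(\|x-y\|^2+\|y-t\|^2\big)\le\|x-v\|^2+2\lambda f(y,v).\tag{3}$$

*Proof* Suppose that $w$ minimizes $\varphi=h+\|\cdot-x\|^2$ on $C$, with $h$ convex. For $v\in C$ and $s\in\,]0,1[$,
$$\varphi(w)\le\varphi\big((1-s)w+sv\big)\le(1-s)\varphi(w)+s\varphi(v)-s(1-s)\|v-w\|^2.$$
Subtracting $(1-s)\varphi(w)$, dividing by $s$, and letting $s\to0$ gives $\varphi(w)+\|v-w\|^2\le\varphi(v)$. For the two programs in (1), this reads
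$$2\lambda f(x,y)+\|y-x\|^2+\|v-y\|^2\le2\lambda f(x,v)+\|v-x\|^2,\tag{4}$$
$$2\lambda f(y,t)+\|t-x\|^2+\|v-t\|^2\le2\lambda f(y,v)+\|v-x\|^2.\tag{5}$$
Add (4), taken at $v=t$, to (5). The result implies (3), because (A3) gives
$$2\lambda\big(f(x,y)+f(y,t)-f(x,t)\big)\ge-\lambda L\big(\|x-y\|^2+\|y-t\|^2\big).\qquad\square$$

The second lemma combines Minty's reformulation [17, 2] with the familiar description of $\mathrm{Fix}(S)$ by half-spaces [13]. We obtain Minty's part directly from (3).

**Lemma 2.2** *Assume* (A1)–(A3), *and let $S:C\to C$ be nonexpansive. A point $p\in C$ belongs to $\Omega$ iff*
$$f(v,p)\le0\quad\text{and}\quad\|S(v)-p\|^2-\|v-p\|^2\le0,\qquad\forall v\in C.\tag{6}$$
*Both left-hand sides are convex and lower semicontinuous in $p$. In particular, $\Omega$ is closed and convex.*

*Proof* If $p\in\Omega$, then (6) follows from monotonicity of $f$ and nonexpansiveness of $S$.

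Conversely, assume (6). Taking $v=p$ gives $S(p)=p$. Apply Lemma 2.1 with $x=v=p$ and $\lambda=1/(2L)$. The right-hand side of (3) is $2\lambda f(y,p)\le0$, so $y=p$. Then (4) becomes $0\le 2\lambda f(p,v)$ for all $v\in C$. Hence $p\in\Omega$.

The last assertions follow from (A1) and the fact that the second expression in (6) is continuous and affine in $p$. $\square$

## 3 Convergence Results

**Theorem 3.1** *Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space. Let $f$ satisfy* (A1)–(A3), *let $S:C\to C$ be nonexpansive, let $g:C\to C$ be contractive with constant $\delta\in\,]0,1[$, and assume $\Omega\ne\emptyset$. Let $x^0\in C$, $\mu\in\,]0,1[$, and*
$$
\begin{cases}
\alpha_k>0,\quad\beta_k\ge0,\quad\gamma_k>0,\quad\alpha_k+\beta_k+\gamma_k=1,\\[2pt]
\sum_{k=0}^\infty\alpha_k=\infty,\quad\lim_{k\to\infty}\alpha_k/\gamma_k=0,\\[2pt]
\{\lambda_k\}\subset[a,b]\subset\,]0,1/L[.
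\end{cases}\tag{7}
$$
*Then the sequences $\{x^k\}$, $\{y^k\}$, and $\{t^k\}$ defined by* (1) *and* (2) *converge strongly to the unique $x^*\in\Omega$ satisfying*
$$\langle x^*-g(x^*),p-x^*\rangle\ge0,\qquad\forall p\in\Omega.\tag{8}$$

This statement contains [5, Theorem 3.1]. In that theorem $f$ is continuous, with $f(x,x)=0$ and $f(x,\cdot)$ convex as standing assumptions, so (A1) holds. It is also assumed that $\alpha_k\to0$ and $\limsup\beta_k<1$. Hence $\liminf\gamma_k>0$ and $\alpha_k/\gamma_k\to0$. The remaining hypotheses above are among those of [5].

By Lemma 2.2, $\mathrm{Proj}_\Omega\circ g$ is a well-defined contraction of $C$. Its fixed points are exactly the points of $\Omega$ satisfying (8), so $x^*$ exists and is unique. Put
$$\rho=1-\delta,\qquad\sigma=1-bL>0,\qquad u=g(x^*)-x^*,\qquad d_k=\|x^k-x^*\|^2,$$
and collect the residuals in
$$r_k=\mu\|S(x^k)-x^{k+1}\|^2+(1-\mu)\big(\|t^k-x^{k+1}\|^2+\sigma\|x^k-y^k\|^2+\sigma\|y^k-t^k\|^2\big).$$
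Since $f(y^k,x^*)\le0$, inequality (3) gives
$$\|t^k-x^*\|^2+\sigma\|x^k-y^k\|^2+\sigma\|y^k-t^k\|^2\le d_k.\tag{9}$$
We prove convergence in three steps.

**Step 1** For every $k\ge 0$,
$$d_{k+1}-(1-\rho\alpha_k)d_k\le\alpha_k\big(2\langle u,x^{k+1}-x^*\rangle-\rho d_{k+1}\big)-\gamma_kr_k.\tag{10}$$

*Proof of Step 1* Consider the affine function
$$\ell(z)=2\langle z-x^*,x^{k+1}-x^*\rangle=\|z-x^*\|^2+d_{k+1}-\|z-x^{k+1}\|^2.$$
We have $g(x^k)-x^*=\big(g(x^k)-g(x^*)\big)+u$ and $2\sqrt{d_kd_{k+1}}\le d_k+d_{k+1}$. So the first form of $\ell$ gives
$$\ell\big(g(x^k)\big)\le\delta(d_k+d_{k+1})+2\langle u,x^{k+1}-x^*\rangle.$$
The second form, together with $\|S(x^k)-x^*\|^2\le d_k$ and (9), gives
$$\ell(x^k)\le d_k+d_{k+1},\qquad \mu\,\ell\big(S(x^k)\big)+(1-\mu)\,\ell(t^k)\le d_k+d_{k+1}-r_k.$$
Add these three inequalities with weights $\alpha_k,\beta_k,\gamma_k$. By (2), the left-hand sides sum to $\ell(x^{k+1})=2d_{k+1}$. Thus
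$$2d_{k+1}\le(1-\rho\alpha_k)(d_k+d_{k+1})+2\alpha_k\langle u,x^{k+1}-x^*\rangle-\gamma_kr_k,$$
which is (10). $\square$

**Step 2** For every $\varepsilon>0$, there is $N$ such that
$$d_{k+1}\le\max\{\varepsilon,(1-\rho\alpha_k)d_k\},\qquad\forall k\ge N.\tag{11}$$

*Proof of Step 2* Suppose that the inequality fails for all $k$ in an infinite set $K$. For these $k$, we have $d_{k+1}>\varepsilon$, and the left-hand side of (10) is positive. Therefore
$$\rho\|x^{k+1}-x^*\|^2+\frac{\gamma_k}{\alpha_k}r_k<2\langle u,x^{k+1}-x^*\rangle,\qquad\forall k\in K.\tag{12}$$
By the Cauchy–Schwarz inequality, (12) gives in turn
$$\|x^{k+1}-x^*\|\le\frac{2\|u\|}{\rho},\qquad r_k\le\frac{4\|u\|^2}{\rho}\cdot\frac{\alpha_k}{\gamma_k},\qquad\forall k\in K.$$

All limits in this step are taken along $K$. Passing to an infinite subset of $K$, we may assume $x^{k+1}\rightharpoonup p\in C$. Since $r_k\to0$, the distances between neighbors in the list
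$$x^k,\quad y^k,\quad t^k,\quad x^{k+1},\quad S(x^k)$$
tend to zero. Hence all five sequences are bounded along $K$ and converge weakly to $p$.

Fix $v\in C$. By (A2) and (3), and by nonexpansiveness of $S$, respectively,
$$2\lambda_kf(v,y^k)\le-2\lambda_kf(y^k,v)\le\|x^k-v\|^2-\|t^k-v\|^2\to0,$$
$$\|S(v)-x^k\|^2-\|v-x^k\|^2\le\|S(v)-x^k\|^2-\|S(v)-S(x^k)\|^2\to0.$$
Since $\lambda_k\ge a>0$, weak lower semicontinuity shows that $p$ satisfies (6). Thus $p\in\Omega$. Now (12) and (8) give
$$0<\rho\varepsilon\le2\langle u,p-x^*\rangle\le0,$$
a contradiction. $\square$

**Step 3** The sequences $\{x^k\}$, $\{y^k\}$, and $\{t^k\}$ tend to $x^*$ in norm.

*Proof of Step 3* Fix $\varepsilon>0$. Since $0<1-\rho\alpha_j<1$, iterating (11) gives
$$d_k\le\max\Big\{\varepsilon,\ d_N\prod_{j=N}^{k-1}(1-\rho\alpha_j)\Big\},\qquad\forall k>N.$$
The product tends to zero because $\sum_j\alpha_j=\infty$. As $\varepsilon$ is arbitrary, $x^k\to x^*$. By (9), also $t^k\to x^*$ and $y^k\to x^*$. This proves Theorem 3.1. $\square$

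**Remark 3.1** Examining only the indices at which the error fails to decrease is the idea behind Maingé's lemma [8]; see also [9]. Yamada and Ogura [18] used a related argument with a threshold $\varepsilon$. The bound $O(\alpha_k)$ for residuals at exceptional indices, and ratio conditions like the one in (7), appear in [12, Lemma 2.2 and Theorem 4.1].

The difference here is the term $-\rho\alpha_kd_{k+1}$ in (10), which the recursion of [12, Lemma 2.1] does not contain. Because of it, (12) includes, up to a factor $2$, the inequality $\rho\|x-x^*\|^2\le\langle u,x-x^*\rangle$ familiar from *implicit* schemes of Browder type [19, 7]. The short weak compactness argument for those schemes therefore applies at the exceptional indices of the explicit scheme.

**Remark 3.2** The table compares the proof with the original one and with the proof of [12, Theorem 3.1]. To treat (1) and (2), the latter would also need the extragradient estimate and an estimate for the average in (2).

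| Task | In [5] | In [12] | Here |
|---|---|---|---|
| Boundedness | Separate induction | Separate induction | Read from (12) |
| Vanishing residuals | Consecutive subproblems, Suzuki's lemma, further estimates | Error recursion and the prior bound | Read from (12) |
| $\Omega$ closed and convex | Not discussed | A cited result for $f$, a separate argument for $S$ | (6) |
| Weak limits lie in $\Omega$ | Demiclosedness, continuity of $f$ | Demiclosedness, Minty's segment argument | (6) |
| Convergence | A further recursion and Xu's lemma | A lemma on real sequences | Iteration of (11) |

The proof also avoids two passages of [5] that need further justification. Step 2 there discards nonpositive terms containing $c_1$ and $c_2$ from a lower bound. Step 4 there passes to a weak limit in the first argument of $f$, which norm continuity alone does not permit.

## 4 Applications

Let $F:C\to\mathcal H$ be monotone and $L$-Lipschitz continuous with $L>0$, that is,
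$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad\|F(x)-F(y)\|\le L\|x-y\|,\qquad\forall x,y\in C.$$
Write $\mathrm{Sol}(F,C)=\{p\in C:\langle F(p),v-p\rangle\ge0\ \ \forall v\in C\}$. We recover [5, Theorem 4.1] under the weaker conditions (7).

**Theorem 4.1** *Let $F$ be as above, let $S:C\to C$ be nonexpansive, and let $g:C\to C$ be contractive. Assume that $\Omega=\mathrm{Fix}(S)\cap\mathrm{Sol}(F,C)$ is nonempty, that $\mu\in\,]0,1[$, and that* (7) *holds. For any $x^0\in C$, the sequences defined by*
$$y^k=\mathrm{Proj}_C\big(x^k-\lambda_kF(x^k)\big),\qquad t^k=\mathrm{Proj}_C\big(x^k-\lambda_kF(y^k)\big),$$
*and* (2) *converge strongly to the unique $x^*\in\Omega$ satisfying* (8).

*Proof* The bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies (A1) and (A2). It satisfies (A3) with $c_1=c_2=L/2$, because
$$f(x,y)+f(y,z)-f(x,z)=\langle F(x)-F(y),y-z\rangle\ge-\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$
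Completing the square turns (1) into the two projections, so Theorem 3.1 applies. $\square$

## 5 Conclusion

Anh's theorem follows from the extragradient estimate, the description (6) of the common solution set, and the single inequality (10). For monotone, Lipschitz-type continuous bifunctions that are convex in the second argument, the proof also shows that continuity and subdifferentiability can be replaced by lower semicontinuity in that argument. The conditions $|\lambda_{k+1}-\lambda_k|\to0$, $0<\liminf\beta_k<\limsup\beta_k$, and $\alpha_k(2-\alpha_k-2\beta_k\delta-2\gamma_k)\in\,]0,1[$ of [5] can be omitted.

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
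3. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
4. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
5. Anh, P.N.: Strong convergence theorems for nonexpansive mappings and Ky Fan inequalities. J. Optim. Theory Appl. **154**, 303–320 (2012)
6. Suzuki, T.: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J. Math. Anal. Appl. **305**, 227–239 (2005)
7. Xu, H.K.: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279–291 (2004)
8. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
9. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
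10. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, Article 17 (2014)
11. Aoyama, K.: Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901 (2017)
12. Sulaver, E.: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
13. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
14. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
15. Takahashi, S., Takahashi, W.: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. **331**, 506–515 (2007)
16. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
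17. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
18. Yamada, I., Ogura, N.: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. **25**, 619–655 (2004)
19. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
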